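# Recovering Sparse Network Games With Smoothed Weights Under Localized Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only a few players of a repeated linear-quadratic network game can be probed, controllability guarantees eventual recovery of the interaction matrix but says little about the cost. This paper asks how close the probed players must be to everyone else for recovery to be affordable. We consider uniformly stable games with $N$ players, at most $d$ neighbors per player, and independent link weights of bounded density. Let $r$ be the largest distance from the probed set to a player. If the weights are symmetric, or if all links are two-way and the game is controllable, then $r+4d+3$ noiseless rounds determine the network almost surely. The symmetric case needs no controllability. For the same networks, with degree, stability margin and density bound fixed, probing energy polynomial in $N$, $e^r$ and the noise level gives exact support recovery with high probability. Under Gaussian recording errors, estimating the weights requires energy exponential in $r$, and without a sparsity prior a single probed player requires energy exponential in $N$. The upper bounds extend to directed networks in terms of a local cover size.

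## I. Introduction

An operator who wants to learn how players influence one another can often observe all their actions but offer incentives to only a few. The incentives then reach most players indirectly and weaken at every step. It is therefore important to know which sets of probed players allow recovery with reasonable effort.

Linear-quadratic network games [2] give a tractable setting for this question. Xin, Zhang, Lei, Zhao and Hong [1] showed that decaying Gaussian probing recovers the interaction matrix of a stable, controllable game. Under decision perturbations, they recovered its support with a sparse estimator. Their guarantees begin at an unquantified random time, and their sparse estimator relies on the full information matrix becoming nonsingular. Thus sparsity is recovered but does not reduce the excitation required.

Exciting every direction is expensive. Without prior structure, only the dynamics on the subspace reached by the experiment are identifiable [3]. With $m$ inputs, the controllability Gramian of a uniformly stable symmetric network has an eigenvalue exponentially small in $N/m$ [4]. Tsiamis and Pappas [5] showed that identification can take exponential time. Their upper bound is exponential in the controllability index, which is at least $N/m$ unless noise excites further directions.

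Sparse methods need only small sets of regressors to be independent or well conditioned. However, guarantees such as [6], [7] take rank, eigenvalue or incoherence conditions as hypotheses. Reconstruction from the impulse response of one excited node appears in [8], with an error bound that depends on the conditioning of the data. The closest structural result is due to Li, Chen, Pequito, Pappas and Preciado [10]. Extending Lin's theory [9], they determined which sets of rows of the controllability matrix of a symmetric network are generically independent. They did not bound the conditioning or shorten the horizon below $N$. Studies of model graphs suggest that the energy needed to steer a few nodes depends on their distance from the input [11].

We show that distance governs sparse recovery as well. The graph is arbitrary and its weights are randomly perturbed, as in smoothed analysis [12]. Chen, Cotler and Huang [13] used this viewpoint for single-site probing of quantum lattices with a constant number of parameters. Here all actions are observed, but both the graph and its weights are unknown.

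The contributions are threefold, all for uniformly stable games of bounded degree with smoothed weights. First, symmetric networks and controllable two-way networks are recovered exactly from $r+4d+3$ noiseless rounds. Next, for these networks, we bound the conditioning of all small independent row sets of the controllability matrix by a polynomial in $N$ and $e^r$. This gives an estimator with a corresponding energy bound. Finally, we prove lower bounds under Gaussian recording errors. In that setting, polynomial energy suffices to estimate the weights of these networks **if and only if $r=O(\log N)$**. One probed player can therefore reveal such a network of logarithmic radius at polynomial cost, whereas the cost without a sparsity prior is exponential.

Section II states the model. Section III treats noiseless recovery, and Section IV treats noise and lower bounds. Section V works out an example. The longer proofs are in the appendices.

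## II. Problem Formulation

Let $V=\{1,\dots,N\}$ with $N\ge2$. Player $i$ has payoff $\alpha_ix_i-\frac12x_i^2+\sum_{j\ne i}g_{ij}x_ix_j$. Both $\alpha$ and the zero-diagonal matrix $G=[g_{ij}]$ are unknown. A set $P$ of $m\ge1$ players can be probed, and $B$ is the diagonal matrix with ones exactly on $P$. As in [1], probed best responses satisfy
$$x_{t+1}=\alpha+Gx_t+Bu_t. \tag{1}$$
We take $u_0=0$ and $u_t=\sigma_tv_t$ for $t\ge1$. The $v_t\sim\mathcal N(0,I)$ are independent of each other and of $(G,\alpha,x_0)$. The amplitudes are deterministic, with $0<\sigma_t\le\sigma_1=1$. The expected energy per probed player is
$$E_n=\sum_{t=1}^n\sigma_t^2 .$$
The signal of [1] is $\sigma_t=t^{-\epsilon/2}$.

The unknown graph has an arc $j\to i$ when $j$ influences $i$. Each player has at most $d\ge1$ incoming arcs, and $d$ is known. The graph is *two-way* if the reverse of every arc is an arc. We assume that the *probing radius*
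$$r=\max_{i\in V}\operatorname{dist}(P,i)$$
is finite. Norms are Euclidean or spectral unless marked otherwise. We write $e_i$ for the unit vectors and $g_i^\top$ for row $i$ of $G$. A vector is *$d$-sparse* if it has at most $d$ nonzero entries.

**Assumption 1.** One of the following models holds.

- *Directed model:* every arc has its own weight.
- *Symmetric model:* the graph is two-way, and every link has one weight $g_{ij}=g_{ji}$.

The weights are independent and have densities bounded by $1/\tau$. Almost surely, the matrix $[\,|g_{ij}|\,]$ has norm at most $\rho<1$.

In particular, $\|G\|\le\rho$, the weights lie in $[-1,1]$, and $\tau\le2$.

**Example II.1.** Suppose that each household in a town compares its consumption with at most $d$ others, and that the comparisons are mutual. Start from arbitrary nominal weights and perturb each uniformly over an interval of length $\tau$, keeping its magnitude at most $\rho/d$. Then Assumption 1 holds. A utility reads every meter but can send rebates only to the households in $P$. The radius $r$ counts the steps needed for a rebate to affect the most remote household.

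## III. Local Recoverability and Exact Recovery

We first replace controllability by a condition on sets of at most $2d$ players. We then show that a short trajectory distinguishes the responses within each such set.

### A. A Local Cover Condition

A *stem* is a directed path, possibly a single vertex, that starts in $P$. A *cover* of $S\subseteq V$ is a family of vertex-disjoint stems and directed cycles whose union contains $S$. Its *size* is the number of vertices in that union. A two-way link counts as a 2-cycle.

**Assumption 2.** In the directed model, every set of at most $2d$ players has a cover of size at most $c$. In the symmetric model nothing is assumed, and we put $c=4d$.

The following lemma uses standard matching arguments from structural control [9], [10].

**Lemma 1.**

(a) If $(G,B)$ is controllable for some weights, then $V$ has a cover.

(b) Suppose the graph is two-way and the rows of $[G,B]$ indexed by $S$ are independent for some weights. Then $S$ has a cover of size at most $2|S|$ consisting of 2-cycles, odd cycles and single-vertex stems.

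*Proof.* If the rows $S$ of $[G,B]$ are independent, so are the rows $S\setminus P$ of $G$. A nonzero term of a nonzero maximal minor gives an injection $\pi:S\setminus P\to V$ such that each $\pi(v)\to v$ is an arc.

For (a), controllability allows $S=V$. The arcs $\pi(v)\to v$ then partition $V$ into stems and cycles.

For (b), the map $\pi$ splits into disjoint cycles inside $S\setminus P$ and paths $v_1,\dots,v_{k+1}$ with only the last vertex outside $S\setminus P$. Keep the odd cycles and split the even cycles into adjacent pairs. Split each path into pairs $v_1v_2,v_3v_4,\dots$, using $v_{k+1}$ only if $k$ is odd. Add the uncovered members of $S\cap P$ as stems. At least half of every piece lies in $S$. ∎

Thus every controllable network satisfies Assumption 2 with $c\le N$ in the directed model, and every controllable two-way network satisfies it with $c=4d$.

### B. Exact Recovery From a Short Trajectory

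Put
$$L=r+c.$$
In the directed model, let $\mathcal S$ consist of all nonempty sets of at most $2d$ players. In the symmetric model, keep only those sets whose rows in $[G,B]$ are independent for some weights. In both models, every $S\in\mathcal S$ has a cover of size at most $c$.

Recovery rests on two lemmas. The first bounds the horizon needed to distinguish the players in $S$ and is proved in Appendix A.

**Lemma 2.** Under Assumption 2, for each $S\in\mathcal S$ there are real weights and vectors $\beta_0,\dots,\beta_L$ such that the rows $S$ of
$$[f_0,\dots,f_L],\qquad f_k=\sum_{j=0}^kG^{k-j}B\beta_j,$$
are independent. These weights may be zero or large, and they are symmetric in the symmetric model.

The second lemma explains why symmetric networks need no controllability. A sparse change of a row that the data cannot detect is orthogonal to the true row, so it increases the norm.

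**Lemma 3.** Let $\|G\|\le1$, and let the columns of $Y$ lie in the range of $[G,B]$. Suppose that, for some $\kappa>0$,
$$\|q^\top Y\|\ge\kappa\|q\|\quad\text{for every $q$ supported on a member of }\mathcal S. \tag{2}$$
If $g$ is $d$-sparse and $\|g\|\le\|g_i\|$, then
$$\|g-g_i\|^2\le\frac2\kappa\,\|(g-g_i)^\top Y\|.$$

*Proof.* The vector $q=g-g_i$ is $2d$-sparse and $\|q\|\le2$. In the directed model, the claim follows at once from (2).

In the symmetric model, consider the rows of $[G,B]$ indexed by the support of $q$. Choose a basis among them, with index set $S$. Then $S$ is empty or belongs to $\mathcal S$, and some $q'$ supported on $S$ satisfies $q'^\top[G,B]=q^\top[G,B]$. Hence $q'^\top Y=q^\top Y$, and
$$\|q^\top G\|=\|q'^\top G\|\le\|q'\|\le\|q^\top Y\|/\kappa.$$
Symmetry gives $g_i=Ge_i$, so
$$\|q\|^2=\|g\|^2-\|g_i\|^2-2q^\top Ge_i\le2\|q^\top G\|.\qquad∎$$

Following [1], we remove $\alpha$ by differencing. With $y_t=x_t-x_{t-1}$,
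$$y_{t+1}=Gy_t+B(u_t-u_{t-1}),\qquad t\ge1. \tag{3}$$

**Theorem 1.** Under Assumptions 1 and 2, the following holds almost surely for model (1). For every $n\ge r+c+3$ and every $i$, the vector $g_i$ is the unique $d$-sparse solution of least Euclidean norm to
$$g^\top y_t=e_i^\top\big(y_{t+1}-B(u_t-u_{t-1})\big),\qquad 2\le t\le n-1.$$
In particular, $r+4d+3$ rounds suffice for symmetric networks and for controllable two-way networks.

*Proof.* Let $Y=[y_2,\dots,y_{L+2}]$ and $\beta_j=u_{j+1}-u_j$. The vectors $\beta_0,\dots,\beta_L$ have a joint density and are independent of $(G,y_1)$. By (3), the columns of $Y$ lie in the range of $[G,B]$, and
$$y_{k+2}=G^{k+1}y_1+f_k.$$

Fix $S\in\mathcal S$. By Lemma 2, some maximal minor of the rows $S$ of $[f_0,\dots,f_L]$ is a nonzero polynomial in the weights and $\beta$. For almost all weights, it is a nonzero homogeneous polynomial in $\beta$. It is also the top-degree part, in $\beta$, of the same minor of $Y$. That minor of $Y$ is therefore nonzero almost surely.

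Since $\mathcal S$ is finite, (2) holds with some random $\kappa>0$. The true row solves the equations, so any least-norm sparse solution $g$ has $\|g\|\le\|g_i\|$ and $(g-g_i)^\top Y=0$. Lemma 3 gives $g=g_i$. ∎

The term $r$ is unavoidable. If $\alpha=x_0=0$, the first $r$ rounds do not depend on the weights entering a most remote player.

## IV. Recovery Under Perturbations and Recording Errors

Theorem 1 assumes exact observations. We now allow decision perturbations $w_t$ and recording errors $\nu_t$:
$$x_{t+1}=\alpha+Gx_t+Bu_t+w_{t+1},\qquad \tilde x_t=x_t+\nu_t. \tag{4}$$
Only the inputs and the records $\tilde x_t$ are available.

**Assumption 3.** The collection $(G,\alpha,x_0,\{w_t\},\{\nu_t\})$ is independent of $\{v_t\}$. For some $\Lambda\ge1$, each of $\|\alpha\|,\|x_0\|,\|w_t\|,\|\nu_t\|$ has second moment at most $\Lambda^2$.

The noise may be biased, correlated or degenerate, so it need not provide any useful excitation. Bounded i.i.d. perturbations as in [1], independent of the probe, are included with $\nu_t=0$.

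The main step is a quantitative form of Lemma 2 for the controllability matrix
$$\mathcal C=[B,GB,\dots,G^{N-1}B].$$

**Theorem 2.** Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, the matrix $Y=\mathcal C$ satisfies (2) with
$$\kappa=\delta^{8d}\,N^{-16d^2}\,(\tau/300)^{8d^3(L+1)} .$$

*Proof.* There are three steps. Lemma 2 first yields a set of at most $2d(L+1)$ players on which the independence of the rows $S$ is already visible. We then bound a negative moment of a resolvent minor by integrating only over the weights entering that set. The rest of the network contributes a determinant that cancels. Finally, we pass from the resolvent to $\mathcal C$. Appendix B gives the complete argument. ∎

The resolvent is useful because its numerator has degree at most two in each weight. A minor of $[B,\dots,G^LB]$ has degree of order $L$, and the Carbery–Wright inequality [14] with a union bound would lose a factor $N^{O(L)}$. Taking fractional moments of resolvents is an idea from localization theory [15].

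The estimator first finds the impulse response by classical input–output correlation [16]. It then applies the least-norm rule of Theorem 1 with a tolerance. It needs no knowledge of $r,c,\rho,\tau$ or $\Lambda$.

---

**Algorithm 1: Least-Norm Sparse Recovery**

1. From $n+N+1$ rounds, compute
$$\hat H_k=E_n^{-1}\sum_{t=1}^n\tilde x_{t+k+1}u_t^\top B,\qquad k=0,\dots,N.$$
2. Set $\hat{\mathcal C}=[\hat H_0,\dots,\hat H_{N-1}]$ and $\hat{\mathcal C}^+=[\hat H_1,\dots,\hat H_N]$.
3. For each $i$, let $\hat g_i$ minimize $\|g\|$ over the $d$-sparse vectors satisfying
$$\|g^\top\hat{\mathcal C}-e_i^\top\hat{\mathcal C}^+\|\le E_n^{-1/5}.$$
Put $\hat g_i=0$ if there is no such vector.
4. Set all entries of magnitude below $E_n^{-1/15}$ to zero. Return the matrix $\hat G_n$ with the resulting rows.

---

Step 3 solves at most $N^{d+1}$ convex problems, each in at most $d$ variables.

**Theorem 3.** Under Assumptions 1–3, there is an almost surely finite random variable $E^*$ with the following property. For every $n$ with $E_n\ge E^*$, the matrix $\hat G_n$ has exactly the support of $G$, and each of its rows has error at most $E_n^{-1/15}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
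$$\log E^*\le C\Big(d^3(r+c)\log\frac{300}{\tau}+d^2\log\frac N\delta+\log\frac{\Lambda}{1-\rho}\Big), \tag{5}$$
where $C$ is an absolute constant.

*Proof.* A martingale maximal inequality bounds the error of the estimated impulse response uniformly in $n$. Once this error is within the tolerance, the true rows are feasible. Lemma 3 and Theorem 2 then bound the error of $\hat g_i$. The details are in Appendix C. ∎

For $\sigma_t=t^{-\epsilon/2}$ with $0\le\epsilon<1$, we have $E_n\ge n^{1-\epsilon}$, so (5) also bounds the number of rounds. Eventual support recovery holds for all $\epsilon\in[0,1]$, compared with $\epsilon<1/(3(N+2))$ in [1]. The signal is unchanged, so [1, Thm. 5] still applies: for $\epsilon>0$ and bounded, centered i.i.d. perturbations, the time-averaged actions converge almost surely to the Nash equilibrium.

We turn to lower bounds. They use two-point comparisons in the manner of [5], and they rely on recording errors, which are absent from [1].

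**Theorem 4.** In (4), let $\alpha=x_0=0$ and $w_t=0$, and let the $\nu_t$ be i.i.d. $\mathcal N(0,I)$, independent of $G$. Consider any causal, possibly adaptive and randomized probing law with $\mathbb E\sum_t\|Bu_t\|^2\le\mathcal E$ for every network.

(a) Let Assumption 1 hold, let $v$ be at distance $r\ge1$ from $P$, and let $j\to v$ be an arc. Suppose an estimator is given the graph and all other weights, and estimates $g_{vj}$ within $\tau/8$ with probability at least $1/2$. Then
$$\mathcal E\ge\frac{(1-\rho)^2}{16}\,\rho^{-2r}.$$

(b) For every zero-diagonal $G$ with $\|G\|\le\rho<1$, there is a symmetric zero-diagonal $\Delta$ with $\|\Delta\|=(1-\rho)/2$ such that testing $G$ against $G+\Delta$, with both error probabilities at most $1/4$, requires
$$\mathcal E\ge\frac{(1-\rho)^2}{16}\Big(\frac2{1+\rho}\Big)^{2(N-\sqrt{2N})/m}.$$

*Proof.* Suppose $\|G\|,\|G'\|\le\varrho<1$ and $G^lB=G'^lB$ for $l<k$. Let $x_t'$ be the response of $G'$ to the inputs applied to $G$. By the chain rule and Young's convolution inequality, the Kullback–Leibler divergence between the two laws of the data is
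$$\frac12\,\mathbb E_G\sum_t\|x_t-x'_t\|^2\le\frac12\Big(\frac{2\varrho^k}{1-\varrho}\Big)^2\mathcal E.$$
By Pinsker's inequality, their total variation distance is at most
$$\varrho^k\sqrt{\mathcal E}/(1-\varrho). \tag{6}$$

For (a), obtain $G'$ by setting the weight in question to zero. Assumption 1 gives $\|G'\|\le\rho$. Every walk from $P$ using this weight visits $v$, so (6) applies with $k=r$. Under $G'$, the estimate is independent of $g_{vj}$ and succeeds with probability at most $1/4$, by the density bound. Hence $1/2\le1/4+\rho^r\sqrt{\mathcal E}/(1-\rho)$.

For (b), let $h=\lfloor(N-\sqrt{2N})/m\rfloor$. The range of $[B,\dots,G^{h-1}B]$ has codimension $p\ge\sqrt{2N}$. The symmetric matrices vanishing on it form a space of dimension $p(p+1)/2>N$, which therefore contains a nonzero matrix $\Delta$ with zero diagonal. Scale $\Delta$ as stated. Then $(G+\Delta)^lB=G^lB$ for $l\le h$. The test requires total variation at least $1/2$, so (6) with $k=h+1$ and $\varrho=(1+\rho)/2$ gives the bound. ∎

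**Corollary 1.** Fix $d,\rho,\tau$. Consider a sequence of symmetric networks, or of controllable two-way networks, satisfying Assumption 1 in the noise setting of Theorem 4. All entries of $G$ can be estimated within $\tau/8$, with probability at least $1/2$ and energy polynomial in $N$, if and only if $r=O(\log N)$.

*Proof.* Necessity is Theorem 4(a). For sufficiency, use Theorem 3 with $c=4d$, $\delta=1/2$ and $\sigma_t=t^{-1/4}$. Take the least $n$ for which $E_n$ exceeds both $(8/\tau)^{15}$ and the bound on $E^*$ given by (5). The expected energy used is at most $m(E_n+N)$. ∎

## V. Illustration

Consider a complete binary tree of depth $r\ge2$ with only its root probed, so $N=2^{r+1}-1$ and $d=3$. Draw symmetric weights uniformly from $[0.1,0.3]$. Then Assumption 1 holds with $\tau=0.2$ and $\rho=0.9$.

Sibling leaves have proportional rows in $[G,B]$. The rank of this matrix is therefore at most $N-(N+1)/4$, and the recovery theorems of [1] that assume controllability do not apply. Nevertheless, Theorem 1 recovers the game in $r+15$ noiseless rounds. For $r=19$, this is 34 rounds for more than a million players. With Gaussian recording errors, Algorithm 1 needs energy polynomial in $N$, while Theorem 4(b) forces exponential energy if dense alternatives must be excluded.

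The same tree shows why the hypotheses cannot simply be dropped. Take $\alpha=x_0=0$.

- If all weights are equal, players at the same depth act identically. Exchanging two leaves with different parents changes the graph but not the data.
- If the two directions have independent weights, Assumption 2 fails. For sibling leaves $a,b$ with parent $v$, the data depend on $g_{va}$ and $g_{vb}$ only through $g_{va}g_{av}+g_{vb}g_{bv}$.

## VI. Conclusion

For uniformly stable games of bounded degree with smoothed weights, the probing radius governs the cost of recovery when the network is symmetric, or two-way and controllable. The worst-case noiseless horizon is $r+O(d)$. Under Gaussian recording errors, polynomial energy suffices exactly when $r=O(\log N)$.

Two limitations remain. The exponents in (5) are large and have not been optimized. For networks with one-way links, the bounds involve the cover size $c$, which can be as large as $N$. We have not determined whether controllability alone gives a horizon of order $r$ in that case.

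## Appendix A

*Proof of Lemma 2.* We construct a limiting network in which each cycle of a cover contributes its own poles.

*Step 1: build a cascade.* Take a cover of $S$ of size at most $c$. In the symmetric model, use the cover of Lemma 1(b). Let its stems contain $c_1$ vertices and its cycles $c_2$ vertices. Partition $V$ into *blocks*: the stems, the cycles, and the remaining single vertices.

Blocks meeting $P$ have level zero. The level of any other block is its distance from these in the graph with blocks contracted. All levels are at most $r$.

Give each block $b$ an entry vertex $a_b$ as follows.

- For a stem, $a_b$ is its first vertex.
- For another block of level zero, $a_b$ is any probed member.
- For a block of level $\ell\ge1$, choose a *feeder arc* $o_b\to a_b$ from a block of level $\ell-1$.

Choose the internal matrix $G_b$ by putting unit weights on the arcs of the stem or cycle and zero on all other arcs inside $b$. For an odd cycle in the symmetric model, use unit weights on its links, except for a small nonzero weight on one of the two links at $a_b$.

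Every pair $(G_b,e_{a_b})$ is controllable. For a symmetric odd cycle, this follows by continuity from a path driven at its end. For every cycle, $G_b$ is also invertible: it is either a permutation matrix or has determinant twice the product of its link weights. Both properties survive multiplication of $G_b$ by a nonzero scalar.

Give the feeder arcs weight $\mu$, and their reverses the same weight in the symmetric model. Set all remaining weights to zero. Let $D$ be diagonal, with entry $\mu^{\ell}$ at each vertex of level $\ell$. As $\mu\to0$, the matrix $D^{-1}GD$ tends to a matrix $\bar G$ with the same internal blocks, unit feeder arcs, and no other arcs between blocks.

Order the stems. For a stem $b$, let $k_b$ be the total number of vertices in earlier stems. For the other blocks of level zero, put $k_b=0$. Define
$$\beta(z)=\sum_{b\text{ of level }0}z^{k_b}e_{a_b},\qquad f(z)=(I-z\bar G)^{-1}\beta(z).$$
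Then $B\beta=D\beta=\beta$ and $\deg\beta\le L$. On each block,
$$f|_b=\gamma_b\,(I-zG_b)^{-1}e_{a_b}, \tag{7}$$
where $\gamma_b=z^{k_b}$ at level zero and $\gamma_b=z\,e_{o_b}^\top f$ otherwise. By controllability, every entry of $(I-zG_b)^{-1}e_{a_b}$ is a nonzero rational function. Hence so is every $\gamma_b$.

*Step 2: separate the poles.* For a cycle $b$, let $Q_b(z)=\det(I-zG_b)$. Rescale the cycle matrices in order of nondecreasing level, so that the zeros of $Q_b$ avoid those of $\gamma_b$ and of all previously treated $Q_{b'}$. This is possible because the zeros of $Q_b$ are nonzero and $\gamma_b$ depends only on lower levels.

Suppose $q$ is supported on the cover and $q^\top f\equiv0$. If $q$ is nonzero on some cycle, choose such a cycle $b$ of highest level. The function
$$q|_b^\top(I-zG_b)^{-1}e_{a_b}$$
is nonzero by controllability and vanishes at infinity by invertibility. It therefore has a pole $z_0$. This point is a zero of $Q_b$, and $\gamma_b(z_0)\ne0$.

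By (7), the contribution of any other block meeting the support of $q$ can have poles only at zeros of $Q_{b'}$ with $b'\ne b$. The pole at $z_0$ cannot cancel, a contradiction. Thus $q$ is supported on the stems. There the entries of $f$ are the distinct monomials $1,z,\dots,z^{c_1-1}$, so $q=0$.

*Step 3: bound the horizon.* Let $Q=\prod_bQ_b$, the product being over the cycles. Its degree is $c_2$. A chain of feeder arcs meets each block at most once, so $Qf$ is a polynomial vector.

Blocks of positive level are cycles or single vertices, and their resolvents are bounded at infinity. Hence (7) gives $f(z)=O(|z|^{c_1+r})$ as $z\to\infty$. It follows that $\deg(Qf)\le c_1+c_2+r\le L$.

For nonzero $q$ supported on $S$, the polynomial $Q\,q^\top f$ is nonzero by Step 2. Thus $q^\top f$ vanishes at zero to order at most $L$. The matrix of the first $L+1$ Taylor coefficients of $f$ therefore has independent rows $S$.

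By continuity, the same holds with $D^{-1}GD$ in place of $\bar G$ for small $\mu\ne0$. Passing to $G$ multiplies the response by $D$, which only rescales its rows. Take the $\beta_j$ to be the coefficients of $\beta(z)$. ∎

## Appendix B

We use an elementary inequality of Remez type.

**Lemma 4.** Let $\xi_1,\dots,\xi_M\in[-1,1]$ be independent, with densities at most $1/\tau$. Let $\Phi$ be a complex polynomial of degree at most $k\ge1$ in each variable. If $a\in\mathbb C^M$ has all $|a_j|\le1$ and $\Phi(a)\ne0$, then
$$\mathbb E|\Phi(\xi)|^{-1/(2k)}\le(6/\sqrt\tau)^M\,|\Phi(a)|^{-1/(2k)}.$$

*Proof.* Let $M=1$ and let $\zeta_j$ be the roots of $\Phi$. Since $|a-\xi|\le2$,
$$\Big|\frac{\Phi(a)}{\Phi(\xi)}\Big|\le\prod_j\Big(1+\frac2{|\xi-\zeta_j|}\Big).$$
For every complex $\zeta$, the density bound gives
$$\mathbb E|\xi-\zeta|^{-1/2}\le\frac1\tau\int_{-\tau/2}^{\tau/2}|t|^{-1/2}\,dt=\frac{2\sqrt2}{\sqrt\tau}.$$
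The square root of each factor thus has expectation at most $1+4/\sqrt\tau\le6/\sqrt\tau$. Hölder's inequality with $k$ factors, padded by ones if necessary, proves the claim. For general $M$, integrate one variable at a time, replacing $\xi_j$ by $a_j$. ∎

*Proof of Theorem 2.* Put $s=2d$. Fix $S\in\mathcal S$ and let $k=|S|\le s$. All $k\times k$ matrices below have rows indexed by $v\in S$ and columns indexed by $l=1,\dots,k$. For $W\subseteq V$, write $G_W$ for the principal submatrix.

*Step 1: localize the independence.* By Lemma 2, there are $p_l\in P$ and $j_l\le L$ such that $\det[(G^{j_l})_{vp_l}]$ is a nonzero polynomial in the weights. Choose a monomial with nonzero coefficient. It is the product of the weights along $k$ walks of length at most $L$, leading from the $p_l$ to the members of $S$. Let $W$ be the vertex set of these walks. Then $W$ contains $S$ and every $p_l$, and
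$$|W|\le s(L+1).$$

The monomial survives when all weights not inside $W$ are set to zero, so $\det[(G_W^{j_l})_{vp_l}]\not\equiv0$. By multilinearity, this determinant is the coefficient of $\prod_lz_l^{j_l}$ in $\det[((I-z_lG_W)^{-1})_{vp_l}]$. Hence
$$\Phi_W=\det\big[\operatorname{adj}(I-z_lG_W)_{vp_l}\big]$$
is a nonzero polynomial in the $z_l$ and the weights inside $W$.

Its coefficients are integers, and its degree in each $z_l$ is less than $|W|$. By Cauchy's estimate, there are complex weights of modulus one and points with $|z_l|=1/4$ at which
$$|\Phi_W|\ge4^{-k|W|}. \tag{8}$$
Fix these deterministic choices.

*Step 2: bound a negative moment.* Let $\xi$ list the weights occurring in the rows of $G$ indexed by $W$. There are at most $d|W|$ of them. Condition on all other weights, which fixes $G_{W^c}$. The polynomial
$$\Phi(\xi)=\det\big[\operatorname{adj}(I-z_lG)_{vp_l}\big]$$
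has degree at most $2s$ in each variable, since each weight occupies at most two entries of $G$.

Let $a$ assign the values from (8) to the weights inside $W$, and zero to those entering $W$ from outside. At $\xi=a$, the matrix $G$ is block triangular. Thus, for $v,p\in W$,
$$\operatorname{adj}(I-zG)_{vp}=\operatorname{adj}(I-zG_W)_{vp}\det(I-zG_{W^c}).$$
It follows that
$$|\Phi(a)|\ge4^{-k|W|}\prod_l|\det(I-z_lG_{W^c})|>0. \tag{9}$$

Now return to the true weights, and let $|z|=1/4$. The ratio $\det(I-zG)/\det(I-zG_{W^c})$ is the determinant of the Schur complement
$$I-zG_W-z^2G_{W,W^c}(I-zG_{W^c})^{-1}G_{W^c,W}.$$
This matrix has norm at most $1+\frac14+\frac1{16}\cdot\frac43=\frac43$. The ratio therefore has modulus at most $(4/3)^{|W|}$.

Define $K=[((I-z_lG)^{-1})_{vp_l}]$. By (9),
$$|\det K|=\frac{|\Phi(\xi)|}{\prod_l|\det(I-z_lG)|}\ge\Big(\frac3{16}\Big)^{k|W|}\frac{|\Phi(\xi)|}{|\Phi(a)|}.$$
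Lemma 4, with degree bound $2s$, now gives
$$\mathbb E|\det K|^{-1/(4s)}\le\Big(\frac{16}3\Big)^{|W|/4}\Big(\frac6{\sqrt\tau}\Big)^{d|W|}\le\Big(\frac{12}{\sqrt\tau}\Big)^{ds(L+1)}.$$
The bound does not depend on the conditioned weights.

There are at most $N^s$ sets in $\mathcal S$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all of them satisfy
$$|\det K|\ge\delta^{8d}N^{-16d^2}(\tau/144)^{8d^3(L+1)}. \tag{10}$$

*Step 3: return to the controllability matrix.* Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $G$, with multiplicity. Newton interpolation and the Cayley–Hamilton theorem give
$$G^n=\sum_{j=0}^{\min(n,N-1)}h_{n-j}(\lambda_1,\dots,\lambda_{j+1})\prod_{l=1}^{j}(G-\lambda_lI).$$
Here $h_{n-j}$ is the complete homogeneous symmetric polynomial, which has $\binom nj$ terms. Since all $|\lambda_l|\le1$, the matrix $G^n$ is a combination of $I,\dots,G^{N-1}$ whose coefficients have absolute sum at most $\sum_j\binom nj2^j\le3^n$.

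Consequently, for $p\in P$ and $|z|=1/4$,
$$|q^\top(I-zG)^{-1}e_p|\le\sum_{n\ge0}(3/4)^n\|q^\top\mathcal C\|=4\|q^\top\mathcal C\|.$$
For $q$ supported on $S$, this yields $\sigma_{\min}(K)\|q\|\le4\sqrt s\,\|q^\top\mathcal C\|$.

Each column of $K$ has norm at most $4/3$. Hence $\|K\|\le4\sqrt s$ and $\sigma_{\min}(K)\ge|\det K|(4\sqrt s)^{-(k-1)}$. Therefore
$$\|q^\top\mathcal C\|\ge(4\sqrt s)^{-s}\,|\det K|\,\|q\|.$$
Finally, $(4\sqrt s)^s=(32d)^d\le2^{8d^3}$ and $2\cdot144\le300$. Together with (10), this proves the theorem. ∎

## Appendix C

*Proof of Theorem 3.* For a random vector or matrix $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|_F^2)^{1/2}$.

*Step 1: estimate the impulse response.* Let $\bar x_t$ be the record that (4) would produce with all inputs zero. It is independent of the probe, and $\|\bar x_t\|_{L^2}\le4\Lambda/(1-\rho)$. We have
$$\tilde x_{t+k+1}=\bar x_{t+k+1}+\sum_{j=1}^{t+k}G^{t+k-j}Bu_j.$$
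For fixed $k$, the matrix $\tilde x_{t+k+1}u_t^\top B-\sigma_t^2G^kB$ is therefore the sum of
$$\Big(\bar x_{t+k+1}+\sum_{j<t}G^{t+k-j}Bu_j\Big)u_t^\top B,\qquad G^kB(u_tu_t^\top-\sigma_t^2I)B,$$
and the $k$ terms $G^{k-l}Bu_{t+l}u_t^\top B$, $1\le l\le k$.

Let $\mathcal F_t$ be generated by $u_1,\dots,u_t$ and the entire collection in Assumption 3. The first two terms are martingale differences for $(\mathcal F_t)_t$. The term with index $l$ is a martingale difference for $(\mathcal F_{t+l})_t$. Their $L^2$ norms are at most $\sigma_t$ times, respectively,
$$\frac{\sqrt N(4\Lambda+\sqrt N)}{1-\rho},\qquad 2N,\qquad \rho^{k-l}N.$$
These constants sum to at most $8N\Lambda/(1-\rho)$.

Consider any martingale difference sequence with $\|X_t\|_{L^2}\le a\sigma_t$, and put $M_n=\sum_{t\le n}E_t^{-3/4}X_t$. Since
$$\sum_t\sigma_t^2E_t^{-3/2}\le1+\int_1^\infty x^{-3/2}\,dx=3,$$
Doob's inequality bounds the $L^2$ norm of $\sup_n\|M_n\|_F$ by $2\sqrt3\,a$. Summation by parts gives
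$$\Big\|\sum_{t\le n}X_t\Big\|_F\le2E_n^{3/4}\sup_j\|M_j\|_F.$$

Apply these bounds to every term and every $k=0,\dots,N$, using $4\sqrt3\le7$ and $\sqrt{N+1}\le N$. The random variable
$$Z=\sup_nE_n^{1/4}\,\big\|[\hat H_0,\dots,\hat H_N]-[B,\dots,G^NB]\big\|_F$$
then satisfies
$$\|Z\|_{L^2}\le56N^2\Lambda/(1-\rho). \tag{11}$$

*Step 2: recover the rows and their supports.* Let $\kappa_*$ be the largest constant for which $\mathcal C$ satisfies (2). By Theorem 2, it is positive almost surely. Let $g_{\min}$ be the smallest magnitude of a weight, or 1 if there are no arcs. Define
$$E^*=\max\{(2Z)^{20},\ (16/\kappa_*)^{15},\ (2/g_{\min})^{15}\}.$$

Suppose $E_n\ge E^*$. For every $g$ with $\|g\|\le1$, the residual in Step 3 of Algorithm 1 differs from $(g-g_i)^\top\mathcal C$ by at most $2ZE_n^{-1/4}\le E_n^{-1/5}$ in norm. Thus $g_i$ is feasible, and
$$\|\hat g_i\|\le\|g_i\|\le1,\qquad\|(\hat g_i-g_i)^\top\mathcal C\|\le2E_n^{-1/5}.$$
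The columns of $\mathcal C$ lie in the range of $[G,B]$, so Lemma 3 gives
$$\|\hat g_i-g_i\|^2\le\frac{4E_n^{-1/5}}{\kappa_*}\le\frac14E_n^{-2/15}.$$
Also $g_{\min}\ge2E_n^{-1/15}$. Thresholding therefore removes exactly the entries outside the true support, and it does not increase the error.

*Step 3: bound the threshold.* Each of the following events has probability at least $1-\delta/3$:

- $Z\le56\sqrt{3/\delta}\,N^2\Lambda/(1-\rho)$, by (11);
- $\kappa_*\ge(\delta/3)^{8d}N^{-16d^2}(\tau/300)^{8d^3(L+1)}$, by Theorem 2;
- $g_{\min}\ge\delta\tau/(6dN)$, by a union bound over at most $dN$ weights.

Substituting these bounds into the definition of $E^*$, and using $L+1\le2(r+c)$, gives (5). ∎
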